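# Test-and-Set in Optimal Space Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-shot test-and-set object selects a single winner among the processes that access it. We determine, up to a constant factor, how many atomic registers are needed to implement it for $n$ asynchronous processes when the implementation must be randomized wait-free against a strong adaptive adversary. The known lower bound is $\Omega(\log n)$. It has been matched for obstruction-free algorithms and for the oblivious adversary, but against the adaptive adversary the best upper bound has remained $O(n)$. We close this gap with an implementation from $O(\log n)$ registers of $O(\log n)$ bits. If at most $k$ processes participate, the expected maximum number of steps of a process is $O(k+\log n)$.

More generally, for $\log n\le s\le n$ we obtain $O(\min\{k,n/s\}+\log n)$ expected steps from $O(s)$ registers. In particular, the logarithmic step complexity of the classical tournament can be achieved in sublinear space. The main tool is a randomized wait-free sifter from seven registers that lets at most $(5k+1)/6$ of its $k$ callers win, in every execution.

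## 1 Introduction

A *test-and-set* (TAS) object holds a bit that starts at 0. Its only operation writes 1 and returns the old value, so the first caller learns that it was first. Registers cannot implement this object in a deterministic wait-free way, even for two processes [11]. One must either weaken the progress condition or allow coin flips. With coin flips, the standard requirement is that every process finishes with probability 1 against a *(strong) adaptive adversary*, which chooses the next process with full knowledge of the execution so far. An *oblivious adversary* is much weaker, since it commits to a schedule before any coin is flipped.

Every TAS implementation for $n$ processes needs $\Omega(\log n)$ registers, whether it is obstruction-free or randomized wait-free. This follows from an argument of Styer and Peterson [13]; see also Giakkoupis and Woelfel [8]. Giakkoupis, Helmi, Higham and Woelfel lowered the obstruction-free upper bound first to $O(\sqrt n)$ [6] and then to $O(\log n)$ [7]. They also obtained a randomized implementation from $O(\log n)$ registers that takes $O(\log^* n)$ expected steps against the oblivious adversary [7].

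For the adaptive adversary the gap has stayed exponential. Tromp and Vitányi [14] solved the two-process case. Afek, Gafni, Tromp and Vitányi [1] arranged two-process objects in a tournament, which has $\Theta(n)$ registers and $O(\log n)$ expected steps. Alistarh, Attiya, Gilbert, Giurgiu and Guerraoui [3] made the step complexity depend only on the contention, using $\Theta(n^3)$ registers, and Giakkoupis and Woelfel [9] brought this back to $\Theta(n)$. To our knowledge, no published algorithm for this adversary uses $o(n)$ registers. The recent algorithm of Alistarh and Ellen [4] has constant solo step complexity, but it is only obstruction-free.

The known conversions between progress conditions do not help. The one by Ellen, Gelashvili and Zhu [5] goes in the opposite direction, from randomized wait-free algorithms to obstruction-free ones. The one in [7] pads an obstruction-free algorithm with random dummy steps. An adaptive adversary can run each process through its dummy steps, and so reproduce any non-terminating execution of the original algorithm.

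There is also a reason to suspect that the gap is real. The algorithms of [1, 3, 9] break ties inside two-process objects whose registers no third process can overwrite, and they use at least linearly many such objects. Once registers are shared, the adversary can watch a coin flip and then erase its outcome by releasing a delayed write. We show that logarithmic space suffices nevertheless.

**Theorem 1.** *For $n\ge2$, there is a linearizable one-shot TAS implementation from $7\lceil\log_{6/5}n\rceil+1$ registers of $O(\log n)$ bits that is randomized wait-free against the adaptive adversary. With contention at most $k$, its expected max-step complexity is $O(k+\log n)$.*

Thus the space complexity of TAS against the adaptive adversary is $\Theta(\log n)$. The algorithm is obstruction-free for every outcome of its coin flips, with solo step complexity $O(\log n)$. Fixing the coins therefore gives a new proof of the deterministic bound of [7], without snapshot objects.

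Additional registers reduce the number of steps proportionally, down to $O(\log n)$.

**Theorem 2.** *For every $s$ with $\log n\le s\le n$, there is a linearizable one-shot TAS implementation from $O(s)$ registers of $O(\log n)$ bits whose expected max-step complexity against the adaptive adversary, with contention at most $k$, is $O(\min\{k,n/s\}+\log n)$.*

For $s=n/\log n$, this matches the step complexity of the tournament with fewer registers. We do not prove a lower bound on the number of steps. In particular, we leave open whether polylogarithmic space and polylogarithmic step complexity can be achieved together against the adaptive adversary.

Tolerating this adversary costs nothing asymptotically when the schedule happens to be oblivious.

**Theorem 3.** *There is a linearizable one-shot TAS implementation from $O(\log n)$ registers of $O(\log n)$ bits whose expected max-step complexity is $O(n/\log n)$ against the adaptive adversary and $O(\log^* n)$ against the oblivious adversary.*

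All three results rest on a new *sifter*, an object that eliminates some of its callers but never all of them. Alistarh and Aspnes [2] used sifters that are effective in expectation against weak adversaries. The sifter of [7] is effective in every execution, but it need not terminate under contention. Ours is effective in every execution and terminates with probability 1.

**Theorem 4.** *There is an implementation of a $\lfloor(5k+1)/6\rfloor$-sifter for $n$ processes from seven registers of $4\log n+O(1)$ bits with the following properties.*

- *(a) The sifter specification holds in every execution, whatever the coin flips.*
- *(b) A process that runs alone from any reachable configuration returns within $O(1)$ steps, whatever the coin flips.*
- *(c) Let an algorithm that uses instances of this sifter be scheduled by an adaptive adversary. Suppose that, in every resulting execution, the contentions of the instances called by process $p$ add up to at most $M$. Then for every $\delta\in(0,1)$, and from any point of the execution on, $p$ takes $O(M+\log(1/\delta))$ further steps in these calls with probability at least $1-\delta$.*

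Several ingredients come from earlier work. From [7] we take the chain of constant-size sifters and the use of memory contents as a *signature*. We also take from [7] the idea that processes with the same signature compete in auxiliary registers and give up when it changes, and the argument about the last write that shows that not all processes lose. Our only randomized subroutine is the two-process protocol of Tromp and Vitányi [14], with tags added. Our flags use the write-then-read handshake of mutual exclusion algorithms such as Lamport's [12].

The new ingredient is an accounting that bounds the length of an execution. In [7], a loser is charged only when a winner's values are overwritten, which bounds the number of winners but not the number of steps. In our sifter, a process that advances past another process's value or has to retry is always charged to some loser. This holds for all coin flips, so the adversary can prolong an execution only by sacrificing processes or by prolonging a two-process game.

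Section 2 defines the model. Section 3 derives Theorems 1 and 2 from Theorem 4, which is proved in Sections 4 and 5. Section 6 proves Theorem 3.

## 2 Model and Preliminaries

There are $n\ge 2$ processes with identifiers $1,\dots,n$. They communicate through atomic multi-reader multi-writer registers. A *step* is one read or write, together with the local computation and coin flips that follow it. Logarithms are binary unless a base is given.

An *adaptive adversary* chooses the process that takes the next step as a function of the entire execution so far, including all coin flips. In particular, it sees a coin flip before the write that depends on it. It may stop scheduling a process forever. An *oblivious adversary* uses a fixed sequence of process identifiers.

A process *participates* in an execution if it takes a step. A finite execution is *complete* if all participants have returned. The *contention* of an object in an execution is the number of processes that call it. The *expected max-step complexity* with contention at most $k$ is the supremum, over adversaries that never schedule more than $k$ processes, of the expected largest number of steps taken by one process.

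An algorithm is *randomized wait-free* if, from every point of an execution, each process takes finitely many further steps in expectation. It is *obstruction-free* if, from every reachable configuration, a process that runs alone returns.

An *$f(k)$-sifter* has one operation, `compete()`, which each process calls at most once and which returns `win` or `lose`. If $k\ge1$ processes call it, then at most $f(k)$ of them win and not all of them lose. A 1-sifter is also called a *weak leader election* object. We use the following reduction.

**Theorem 5** (Golab, Hendler and Woelfel [10]; see also [7]). *One weak leader election object and one binary register suffice to implement a linearizable one-shot TAS object. Each operation makes at most one call to the election object and takes $O(1)$ other steps.*

## 3 Space Efficient Test-and-Set

In this section we assume Theorem 4. By Theorem 5, it is enough to solve weak leader election. If $k\ge1$ processes call our sifter and $w$ of them win, then
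$$w-1\le \tfrac56\,(k-1). \tag{1}$$

Suppose that the hypothesis of Theorem 4(c) holds for all processes with the same $M$. By a union bound, with probability at least $1-\delta$ every process takes $O(M+\log(n/\delta))$ steps in the sifters. Integrating this tail bound shows that the expected maximum is $O(M+\log n)$.

**Proof of Theorem 1.** Use a chain of $r=\lceil\log_{6/5}n\rceil$ sifters. A process calls them in order and loses the election as soon as it loses one of them. It wins the election if it wins them all.

By (1), at most $1+(5/6)^{i}(k-1)$ processes win the first $i$ sifters. For $i=r$ this is less than 2, so there is at most one winner. In a complete execution, every sifter that is called has a winner, so some process wins the election.

The contentions of the sifters add up to at most $r+6(k-1)$, which gives the step bound. The chain has $7r$ registers, and Theorem 5 adds one. ∎

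**Proof of Theorem 2.** Let $g$ be the smallest power of two with $g\ge s$. Take a complete binary tree with $g$ leaves, and assign at most $\lceil n/g\rceil$ identifiers to each leaf. Place a chain of eight sifters at every node. As in the tournament of [1], a process starts at its leaf and moves to the parent when it has won all sifters of its current node. The processes that get through the root enter the chain of Theorem 1. Correctness follows as before, and the number of registers is $O(g+\log n)=O(s)$.

Let $\ell_h$ be the largest number of processes that enter a node of height $h$, and put $m=\min\{k,\lceil n/s\rceil\}$. Then $\ell_0\le m$. Since $(5/6)^8<1/4$, inequality (1) gives
$$\ell_{h+1}\le 2\Bigl(1+\frac{\ell_h-1}{4}\Bigr)=\frac{\ell_h+3}{2},$$
and hence $\ell_h\le 3+m/2^h$. At most $m+3$ processes enter the final chain. The contentions of the sifters called by any one process therefore add up to at most
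$$8\sum_{h=0}^{\log g}\bigl(3+m/2^h\bigr)+r+6(m+2)=O(m+\log n).$$
The step bound follows. ∎

## 4 Sifter Implementation

The sifter is given in Figure 1.

```
Shared registers:
  A[0], A[1]      a ticket (p,t), initially ⊥
  B[0], B[1]      a pair (signature, state), initially ((⊥,⊥), down)
  F[0], F[1], W   a ticket, initially nil          (nil ≠ ⊥)

compete():
 1  for t := 1, 2, ... do                          // one turn
 2      j := t mod 2;  x := (p,t);  x⁻ := (p,t−1)
 3      A[j].write(x)
 4      for a := 1, 2, ... do                      // one attempt
 5          y := A[1−j].read();  σ[j] := x;  σ[1−j] := y
 6          if y = x⁻ then R := W
 7          else
 8              R := F[j]
 9              if F[1−j].read() = y or W.read() = y then return lose
10              if a = 1 and the signature in B[1−j].read() contains x
                    then return lose
11              if not current(σ) then return lose
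12              if not duel(σ,j) then return lose
13          R.write(x)                             // raise the flag
14          y' := A[1−j].read()
15          if y' = x⁻ then return win
16          if A[j].read() ≠ x then return lose
17          if y' = y then start the next turn     // the attempt passes
18          R.write(nil)                           // lower the flag

duel(σ,j):
19  s := up
20  loop                                           // one round
21      B[j].write((σ,s))
22      (τ,r) := B[1−j].read();  c := up or down, by a fair coin
23      if not current(σ) then return false
24      if τ ≠ σ then return true
25      if s = mid then s := (c if r = mid, otherwise the opposite of r)
26      else if r = s then s := mid
27      else return (s = up)

current(σ):  return (A[0].read() = σ[0] and A[1].read() = σ[1])
```

**Figure 1.** The sifter, for process $p$. The local variable $R$ names a register. The states `up` and `down` are opposites.

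A process works in *turns*. In each turn it writes a new *ticket* to $A$, alternating between the two registers. It wins if its previous ticket is still in the other register after it has raised a flag. Otherwise it must earn the next turn through an *attempt* against the value $y$ that it finds in the other register.

In such an attempt, the process first checks that the owner of $y$ has no flag raised for $y$. It then plays a duel, tagged with the two values it has seen in $A$. If it wins the duel, it raises its own flag and reads $A$ again. If nothing has changed, the attempt passes. If its own ticket is gone, it loses. If only $y$ is gone, it lowers the flag and makes another attempt.

The last case is needed because the process that overwrote $y$ may already have lost on account of the flag. The register $W$ holds the flags of processes that are about to win. A delayed write by such a process would do harm in $F$, but it does none in $W$.

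### 4.1 Intuition for Correctness

Ignore for the moment delayed writes to $B$, $F$ and $W$. Every turn creates one new pair of values in $A$. Every attempt that raises a flag uses up one such pair, because a duel lets only one of the two owners through. Each turn needs at least one pair unless it ends in a loss. So second attempts are possible only to the extent that other processes lose.

Now suppose that the turn with ticket $x$ passes against a ticket $y$, and consider the first attempt of the turn that wrote $y$.

- If that attempt succeeded before $x$ was written, its flag would have stopped $x$.
- If it was made against $x$, the duel would have stopped one of the two.
- If it was made after $x$ was overwritten, it would find an entry containing $y$ in $B$, and lose in line 10.

So the turn that wrote $y$ either loses or needs a second attempt, and in both cases some process loses. Different winners pass against different values, and so do different turns of one process. The number of losers therefore bounds both the number of winners and the number of turns of a process.

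A delayed write can destroy a flag or a duel entry. But a process that makes a harmful write of this kind loses immediately afterwards, and it spoils the argument for only a constant number of tickets.

### 4.2 Notation and Terminology

We first analyze the algorithm with an unbounded counter $t$. Lemma 14 shows that $t\le 5n$.

Every ticket is written to $A$ at most once, so a value that has left $A$ never returns. We name a turn after its ticket $x=(p,t)$, call $p$ its *owner*, and write $x^-=(p,t-1)$. The pair $(p,0)$ is never written.

A *signature* is a pair of values. It is *current* while it equals $(A[0],A[1])$. The *signature* and the *opponent* of an attempt are the values $\sigma$ and $y$ of line 5. An attempt is *private* if $y=x^-$, and *public* otherwise. It *passes* if the test in line 17 succeeds. Because of line 15, every passing attempt is public.

In a public attempt, $x^-$ is not in $A$, and all older tickets of the process have been overwritten by $x$ or $x^-$. So the opponent is $\bot$ or belongs to another process, and $x$ is the only ticket of the process that can be in $A$.

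A write to $B$, $F$ or $W$ is *stray* if no ticket of the writer is in $A$ at the time of the write.

**Observation 6.**

- *(a) If `current`$(\sigma)$ returns true, then $\sigma$ was current from line 5 of the attempt until that call began. The signature of every attempt that reaches line 12 or 13 is current at some time.*
- *(b) Different attempts of one turn have different signatures. Hence there is at most one call `duel`$(\sigma,j)$ for each $\sigma$ and $j$. It is made by the owner of $\sigma[j]$, and no other call writes an entry with signature $\sigma$ to $B[j]$.*
- *(c) A write to $B[j]$ or $F[j]$ that is not stray belongs to the turn whose ticket is in $A[j]$.*

*Proof.* (a) The first claim holds because values do not return to $A$. It implies the second for public attempts, by line 11. The signature of a private attempt is current right after line 3.

(b) A turn makes another attempt only after it has seen that its opponent has left $A$.

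(c) Only public attempts of turns that write to $A[j]$ write to these registers. During such an attempt, the ticket of the turn is the only ticket of the writer that can be in $A$. ∎

### 4.3 Proof of Correctness

Lemmas 7 through 9 describe solo executions, stray writes and duels. They are used in Lemma 10 to show that not all processes lose.

**Lemma 7.** *A process that runs alone from any reachable configuration returns within $O(1)$ steps, whatever its coin flips.*

*Proof.* While the process runs alone, line 22 keeps returning the same entry. A round with $s=\mathtt{mid}$ then either returns or chooses a state different from $r$ and from `mid`, in which case the next round returns. Any other round returns or sets $s$ to `mid`. So a duel ends within $O(1)$ rounds.

An attempt that begins during the solo run reads the same value in lines 5 and 14, so it returns or passes. If it passes, the first attempt of the next turn is private and wins. ∎

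In particular, every finite execution extends to a complete one with the same participants.

**Lemma 8.** *After a stray write, the writer performs no further write, and it loses if it returns.*

*Proof.* Neither $x$ nor $x^-$ is in $A$ after a stray write. If the write is in line 21, the test in line 23 ends the duel and the process loses. If it is in line 13, the test in line 15 fails and the process loses in line 16. If it is in line 18, the next attempt is public and loses in line 9, 10 or 11. ∎

**Lemma 9.** *Let $\sigma$ be a signature.*

- *(a) If `duel`$(\sigma,j)$ returns false in line 27, then `duel`$(\sigma,1-j)$ is also called, and it does not return false in line 27.*
- *(b) If `duel`$(\sigma,0)$ and `duel`$(\sigma,1)$ both return true, then a stray write occurs while $\sigma$ is current.*

*Proof.* (a) A call that reaches line 27 has read an entry with signature $\sigma$, so the other call exists. Suppose that both return false in line 27. Then the last round of each call writes $(\sigma,\mathtt{down})$ and reads $(\sigma,r)$ for some $r\ne\mathtt{down}$. Consider the call whose last write comes later. By Observation 6(b), its last read returns either $(\sigma,\mathtt{down})$ or an entry with another signature. This is a contradiction.

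(b) Suppose that no stray write occurs while $\sigma$ is current. By line 23 and Observation 6(a), both calls make all their accesses to $B$ while $\sigma$ is current. By Observation 6(c), only turn $\sigma[i]$ writes to $B[i]$ during this period. That turn does not begin another attempt while $\sigma$ is current. Hence, from the first write of `duel`$(\sigma,i)$ until the end of the period, $B[i]$ holds the latest entry written by this call.

It follows that a call can return in line 24 only if the other call had not written before its read, and thus only in its first round. So the last round of each call writes $(\sigma,\mathtt{up})$ and reads something else. But the call whose last write comes later reads $(\sigma,\mathtt{up})$, a contradiction. ∎

**Lemma 10.** *In no execution with at least one participant do all participants lose.*

*Proof.* Suppose that all participants lose. Let $x$ be the last ticket written to $A$, say by $p$ to $A[j]$, and let $y$ be the final value of $A[1-j]$. The resulting signature $\sigma$ is current from the write of $x$ onwards.

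First, *no attempt with signature $\sigma$ reaches line 13.* Such an attempt would either win, or pass and then write a ticket after $x$. In particular, the first attempt of turn $x$ is public and loses before line 13. So $x$ is never written to a flag register.

Second, *no duel with signature $\sigma$ is called.* Any such call returns false, by the first claim, and it cannot do so in line 23. So every such call returns false in line 27, which contradicts Lemma 9(a).

The test in line 11 cannot make $p$ lose, so $p$ loses in line 9 or 10.

Suppose that $p$ loses in line 10. The entry it read was written in a duel whose signature contains $x$. By Observation 6(a), this signature was current at some time, so it is $\sigma$. This contradicts the second claim.

Suppose that $p$ loses in line 9. The flag it read was written in line 13 by some attempt $\beta$ of turn $y$. Let $q$ be the owner of $y$. Since $y$ never leaves $A$, attempt $\beta$ does not lose in line 16, and by assumption it does not win. It does not pass either, because in its next turn $q$ would read $y$ in lines 5 and 14 and win.

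So $\beta$ lowers the flag in line 18. It does so after $p$ has read the flag, and thus after $x$ was written. The next attempt of $q$ therefore has signature $\sigma$, and by the first claim it is public. It does not lose in line 9, because $x$ is never in a flag register. It does not lose in line 10, because it is not the first attempt of its turn. It does not lose in line 11, because $\sigma$ is current. Hence it calls a duel with signature $\sigma$, which contradicts the second claim. ∎

Lemmas 11 through 14 bound the number of winners and the number of attempts. For the rest of this section, fix a complete execution in which $L$ processes lose. By Lemma 8, it contains at most $L$ stray writes.

**Lemma 11.** *Suppose that an attempt of turn $y$ writes $y$ to register $R$ in line 13 and then passes or wins. After this write, $R$ can be overwritten while $y$ is in $A$ only by a stray write.*

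*Proof.* If the attempt passes, then $R=F[i]$, where $A[i]$ is the register to which $y$ was written. Turn $y$ makes no further write, so the claim follows from Observation 6(c).

If the attempt wins, then it is private, $R=W$, and its process makes no further write. Consider a later write to $W$ at a time when $y$ is in $A$. It belongs to a private attempt of some turn $z$ of another process. Right after $y$ was written, $A$ contained exactly $y^-$ and $y$. Right after $z$ was written, it contained exactly $z^-$ and $z$. Both moments precede the write in question.

If $z$ was written after $y$, then $y$ has left $A$, contrary to assumption. So $y$ was written after $z$. Then $z$ and $z^-$ have both left $A$, and the write is stray. ∎

Call an attempt *repeated* if it is not the first attempt of its turn.

**Lemma 12.** *There are at most $2L$ repeated attempts.*

*Proof.* Let $N$ be the number of turns. Apart from $(\bot,\bot)$, exactly $N$ signatures are ever current. By Observation 6(a), every attempt that reaches line 13 has one of these signatures.

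Suppose that two attempts reach line 13 with the same signature $\sigma$. By Observation 6(b), one belongs to turn $\sigma[0]$ and the other to turn $\sigma[1]$, and there is no third. These turns have different owners, since a turn cannot read a later ticket of its own process. So both attempts are public and both have won their duels. By Lemma 9(b), a stray write occurs while $\sigma$ is current. Only one signature is current at a time, so this happens for at most $L$ signatures.

Thus at most $N+L$ attempts reach line 13. Every other attempt loses, so there are at most $N+2L$ attempts in total. Exactly $N$ of them are first attempts. ∎

Say that a value is *beaten* if it is the opponent of a passing attempt.

**Lemma 13.** *At most $5L+1$ values are beaten.*

*Proof.* One beaten value may be $\bot$. We show that every beaten ticket $y$ satisfies one of the following conditions.

1. Turn $y$ ends in a loss.
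2. Turn $y$ has a repeated attempt.
3. A stray write occurs while $y$ is in $A$.

The first condition holds for at most $L$ tickets. The second holds for at most $2L$ tickets, by Lemma 12. The third holds for at most $2L$ tickets, since $A$ contains at most two tickets at each stray write. So the claim implies the lemma.

Suppose that a beaten ticket $y$ satisfies none of the conditions. Let $\alpha$ be a passing attempt with opponent $y$. Let $x$ be its ticket, written to $A[j]$, so that $y$ was written to $A[1-j]$. Turn $y$ has a single attempt $\beta$, which passes or wins. In both cases $\beta$ reads the same value $z$ from $A[j]$ in lines 5 and 14. We compare $z$ with $x$ in the sequence of values of $A[j]$.

*Case 1: $z=x$.* The owners of $x$ and $y$ differ, so $\alpha$ and $\beta$ are public attempts with the same signature. Both win their duels. By Lemma 9(b), condition 3 holds, a contradiction.

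*Case 2: $z$ precedes $x$.* Then $\beta$ executes line 14, and hence line 13, before $x$ is written. Ticket $y$ is still in $A$ when $\alpha$ executes line 14. By Lemma 11, the flag raised by $\beta$ is in $F[1-j]$ or $W$ throughout line 9 of $\alpha$. So $\alpha$ loses, a contradiction.

*Case 3: $z$ follows $x$.* Then $z$ is written after line 16 of $\alpha$, and hence after $y$. So $z\ne y^-$. Thus $\beta$ is public and passes, and $y$ is in $A$ from line 5 of $\alpha$ until line 16 of $\beta$.

Attempt $\alpha$ writes to $B[j]$ in its duel, before $\beta$ begins. Consider the last write to $B[j]$ before $\beta$ reads this register in line 10. If $\alpha$ made this write, its signature contains $y$. Otherwise the write comes after all writes of $\alpha$ to $B[j]$, at a time when $y$ is in $A$, so it is not stray. Since $\alpha$ is the last attempt of turn $x$, Observation 6(c) shows that the write belongs to a turn whose ticket follows $x$ in $A[j]$. That turn began after line 16 of $\alpha$, so the attempt that made the write read $y$ in line 5. Again the signature contains $y$.

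Since $\beta$ is a first attempt, it loses in line 10, a contradiction. ∎

**Lemma 14.** *In every execution with $k\ge1$ participants, at most $\lfloor(5k+1)/6\rfloor$ processes win. Each process has at most $5k$ turns and makes at most $7k$ attempts.*

*Proof.* It suffices to consider finite executions, and by Lemma 7 we may assume that the execution is complete.

Consider a process that wins in turn $x$. Turn $x^-$ ended with a passing attempt. Associate the winner with the opponent $y$ of that attempt. The value $y$ was read from the register to which $x$ is written, so it has left $A$ once $x$ has been written.

Suppose that a second winner, with last turn $z$, is associated with the same value. Only first turns can read $\bot$, and they read it from $A[0]$. So whether $y$ is a ticket or $\bot$, both winners read it from the same register, and $x^-$ and $z^-$ were both written to the other one. Say that $x^-$ was written first. By line 15, $x^-$ is still in $A$ after $x$ has been written. Hence $z^-$ is written after $y$ has left $A$, and turn $z^-$ cannot read $y$. This is a contradiction.

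Distinct winners are thus associated with distinct beaten values. If $w$ processes win, Lemma 13 gives $w\le5L+1=5(k-w)+1$, that is, $w\le(5k+1)/6$.

The passing attempts of one process also have distinct opponents. Indeed, after each of them the process writes to the register from which it read the opponent, and only its first turn can read $\bot$. So a process passes at most $5L+1$ times and has at most $5L+2$ turns. By Lemma 12, it makes at most $7L+2$ attempts. Finally, $L\le k-1$ by Lemma 10. ∎

Lemmas 10 and 14 prove Theorem 4(a), and Lemma 7 proves Theorem 4(b). By Lemma 14, a ticket fits in $2\log n+O(1)$ bits. Each register holds at most two tickets and a state, which gives the claimed register size.

## 5 Step Complexity Against the Adaptive Adversary

This section proves Theorem 4(c). Lemma 14 bounds the number of attempts for all coin flips, so it remains to bound the lengths of the duels. The argument follows Tromp and Vitányi [14]. We give it in full because in our setting other processes can overwrite the duel registers.

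Call the read in line 22 a *mid-read* if it is made with $s=\mathtt{mid}$. Within one call, rounds with $s=\mathtt{mid}$ alternate with rounds with $s\in\{\mathtt{up},\mathtt{down}\}$.

**Lemma 15.** *Fix an adaptive adversary and a finite execution whose next step is a mid-read of process $p$. Conditioned on this execution, the same call of `duel` performs another mid-read with probability at most $1/2$.*

*Proof.* Let the call be `duel`$(\sigma,j)$, and let $\rho_1$ be the given mid-read. Suppose that the call performs another mid-read. Then $\rho_1$ returns some entry $(\sigma,r)$, and $p$ chooses a state $e\in\{\mathtt{up},\mathtt{down}\}$ with $e\ne r$. Moreover, its read $\rho_2$ in the next round returns $(\sigma,e)$.

Let $q$ be the process that calls `duel`$(\sigma,1-j)$. By Observation 6(b), $q$ writes $(\sigma,e)$ between $\rho_1$ and $\rho_2$. Also, a read of $B[j]$ in this interval returns $(\sigma,\mathtt{mid})$, $(\sigma,e)$, or an entry with another signature.

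Let $d$ be the first state other than `mid` that $q$ writes after $\rho_1$. We claim that $d=e$. Otherwise $q$ writes $e$ later than $d$, so its read following the write of $d$ lies between $\rho_1$ and $\rho_2$. This read does not return $(\sigma,d)$. Hence $q$'s call ends without writing $e$, a contradiction.

Since $\rho_1$ returned an entry of $q$'s call, the write of $d$ is not the first write of that call. So $d$ is determined by a mid-read $\rho$ of $q$ and the coin flipped in the same step. There are two cases, and the given execution decides which of them can occur.

*Case 1: $q$ has performed a mid-read before $\rho_1$, but not yet the write that follows it.* This mid-read is $\rho$, so $d$ is already determined. The latest entry written by $q$ is $(\sigma,\mathtt{mid})$, so $r=\mathtt{mid}$ and $e$ is the coin that $p$ flips at $\rho_1$. It equals $d$ with probability $1/2$.

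*Case 2: otherwise.* Then $\rho$ is the first mid-read of $q$ after $\rho_1$, so $e$ is determined before $\rho$. This read lies between $\rho_1$ and $\rho_2$. If it returns an entry with another signature, $q$'s call ends. If it returns $(\sigma,e)$, then $d\ne e$. So it must return $(\sigma,\mathtt{mid})$, and $d$ is the coin that $q$ flips at $\rho$. This coin equals $e$ with probability $1/2$. ∎

**Proof of Theorem 4(c).** Fix any starting point of the execution. By Lemma 14, process $p$ makes at most $7M$ attempts in all its sifter calls, and hence calls `duel` at most $7M$ times. If $X$ is the number of its remaining mid-reads, it takes $O(M+X)$ further steps in these calls.

Let $Y_i=0$ if the $i$-th of these mid-reads exists and is followed by another mid-read in the same call. Let $Y_i=1$ otherwise. The variables $Y_1,\dots,Y_{i-1}$ are determined by the execution up to the $i$-th mid-read, or by the whole execution if there is no such read. By Lemma 15, $\Pr[Y_i=1\mid Y_1,\dots,Y_{i-1}]\ge1/2$.

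If $X>u$, then each $i\le u$ with $Y_i=1$ marks the last mid-read of a different call, so $Y_1+\dots+Y_u\le7M$. For every integer $u\ge28M$, the Azuma–Hoeffding inequality gives
$$\Pr[X>u]\le\Pr[\,Y_1+\dots+Y_u\le u/4\,]\le \exp(-u/8).$$
Choosing $u=\lceil 28M+8\ln(1/\delta)\rceil$ completes the proof. ∎

## 6 One Algorithm for Both Adversaries

We prove Theorem 3 by replacing one component of the randomized algorithm of Giakkoupis, Helmi, Higham and Woelfel. We use the following facts from [7, Section 7].

Their weak leader election algorithm consists of a chain of $O(\log n)$ sifters and splitters, followed by a final 1-sifter $S$, together with $O(\log n)$ two-process election objects. Its correctness requires of $S$ only that it is a 1-sifter. Outside $S$, it uses $O(\log n)$ registers of $O(\log n)$ bits, and each sifter or splitter call takes $O(1)$ steps in the worst case. Against the oblivious adversary, its expected max-step complexity is $O(\log^* n)$. For a suitable choice of constants, the probability that $S$ is ever called under this adversary is at most $n^{-2}$.

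We take the two-process objects to be those of Tromp and Vitányi [14]. From any reachable configuration, a call to such an object needs $O(1)$ further steps in expectation against the adaptive adversary.

**Proof of Theorem 3.** Implement $S$ by the weak leader election algorithm from the proof of Theorem 2, with $s=\log n$, and apply Theorem 5. The resulting TAS implementation has $O(\log n)$ registers.

Consider an adaptive adversary and any point of the execution. A process takes $O(\log n)$ further steps in the sifters and splitters outside $S$. The expected total number of further steps in all two-process objects is $O(\log n)$. By Theorem 4(c) and the proof of Theorem 2, the expected maximum number of further steps in $S$ is $O(n/\log n)$. So from any point on, the expected maximum number of further steps is $O(n/\log n)$. This proves the bound for the adaptive adversary.

Now consider an oblivious adversary. Until $S$ is first called, our algorithm behaves exactly like that of [7]. The expected maximum number of steps up to that point, or in the whole execution if $S$ is never called, is therefore $O(\log^* n)$. That point is reached with probability at most $n^{-2}$, and the previous paragraph bounds the expected remaining cost by $O(n/\log n)$. The total is $O(\log^* n)$. ∎

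## References

[1] Y. Afek, E. Gafni, J. Tromp and P. Vitányi. Wait-free test-and-set. In *Proc. WDAG*, pages 85–94, 1992.

[2] D. Alistarh and J. Aspnes. Sub-logarithmic test-and-set against a weak adversary. In *Proc. DISC*, pages 97–109, 2011.

[3] D. Alistarh, H. Attiya, S. Gilbert, A. Giurgiu and R. Guerraoui. Fast randomized test-and-set and renaming. In *Proc. DISC*, pages 94–108, 2010.

[4] D. Alistarh and F. Ellen. An obstruction-free implementation of test-and-set from registers with constant solo step complexity. arXiv:2612.04240, 2026.

[5] F. Ellen, R. Gelashvili and L. Zhu. Revisionist simulations: A new approach to proving space lower bounds. In *Proc. PODC*, pages 61–70, 2018.

[6] G. Giakkoupis, M. Helmi, L. Higham and P. Woelfel. An $O(\sqrt n)$ space bound for obstruction-free leader election. In *Proc. DISC*, pages 46–60, 2013.

[7] G. Giakkoupis, M. Helmi, L. Higham and P. Woelfel. Deterministic and fast randomized test-and-set in optimal space. arXiv:1608.06033, 2016. Extends [6] and: Test-and-set in optimal space, in *Proc. STOC*, pages 615–623, 2015.

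[8] G. Giakkoupis and P. Woelfel. On the time and space complexity of randomized test-and-set. In *Proc. PODC*, pages 19–28, 2012.

[9] G. Giakkoupis and P. Woelfel. Efficient randomized test-and-set implementations. *Distributed Computing*, 32(6):565–586, 2019.

[10] W. Golab, D. Hendler and P. Woelfel. An $O(1)$ RMRs leader election algorithm. *SIAM Journal on Computing*, 39(7):2726–2760, 2010.

[11] M. Herlihy. Wait-free synchronization. *ACM Transactions on Programming Languages and Systems*, 13(1):124–149, 1991.

[12] L. Lamport. A fast mutual exclusion algorithm. *ACM Transactions on Computer Systems*, 5(1):1–11, 1987.

[13] E. Styer and G. L. Peterson. Tight bounds for shared memory symmetric mutual exclusion problems. In *Proc. PODC*, pages 177–191, 1989.

[14] J. Tromp and P. Vitányi. Randomized two-process wait-free test-and-set. *Distributed Computing*, 15(3):127–135, 2002.
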